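\documentclass[12pt,a4paper]{article}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\usepackage{times,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ltwo}{l_2(\mathbb{N}^*)}
\newcommand{\fin}{\hfill$\Box$}

\begin{document}

\begin{center}
\textbf{\large An elementary proof of the maxiset theorems\\ for signal detection in inverse problems}\\[2ex]
Claude. Autonomous unpublished manuscript
\end{center}

\section{Introduction}

The maxiset of a statistical procedure collects all the signals on which it performs at a prescribed rate. This notion comes from estimation theory, see \cite{KP}. It was carried over to signal detection by \cite{ACFM} and, with another definition, by \cite{Ermakov}. The first of these two papers deals with the model
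\begin{equation}\label{eq:model}
y_k=b_k\theta_k+\eps\xi_k,\qquad k\in\mathbb{N}^*,
\end{equation}
where $\theta\in\ltwo$ is unknown, the numbers $b_k\geq0$ and $\eps\in(0,1)$ are known, and the $\xi_k$ are independent standard Gaussian variables. Its main results, Theorems 3.1 and 3.2, describe the maxisets and the robust maxisets of two $\chi^2$-type tests.

Behind these results are two facts: a test detects a signal having much energy on the coordinates it inspects, and it misses a signal having little. \cite{ACFM} obtain the first fact from Chebyshev's inequality. For the second, they import an exponential inequality for weighted non-central $\chi^2$ variables \citep[Lemma 2]{LLM12}, and they need the threshold of the test to be large enough. We know of no other proof of their theorems. Here we give a proof in which
\begin{itemize}
\item a single mean-variance bound yields both facts, for both tests, for every threshold covered by the original argument and with no loss in the constants,
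\item a short symmetrization handles the remaining thresholds of level $\alpha$, which the original argument does not reach.
\end{itemize}
No moment generating function is computed, and the only inequalities quoted are those of Markov and Jensen.

The ingredients are classical. The mean-variance bound is Cantelli's inequality, whose usual one-line proof we recall \citep[see, e.g.,][Theorem 2.1]{IKH}. Moment arguments are common in signal detection, see \cite{MS}. In particular, \citet[Appendix C.1]{KMWB} use the inequalities of Chebyshev and Cantelli to limit the power of $\chi^2$ tests in another problem. Comparison with an independent copy is a standard device for concentration functions. For much finer anti-concentration estimates than the one needed here, we refer to \cite{CW}, \cite{GNSU} and \cite{CK}. The passage from power bounds to maxisets follows \cite{ACFM}.

Section~\ref{s:2} introduces the tests and their maxisets, and Section~\ref{s:3} states the two theorems. In Section~\ref{s:4}, our constants are compared with the original ones. Section~\ref{s:5} concludes, and the proofs are gathered in Section~\ref{s:6}. All references to \cite{ACFM} concern the arXiv version.

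\section{The signal detection framework}\label{s:2}

\subsection{Inverse and direct tests}

Fix $(\alpha,\beta)\in(0,1/2)^2$ and non negative integers $D=(D_\eps)_{\eps\in(0,1)}$. Empty sums are equal to zero. The inverse and direct tests of the hypothesis $\theta=0$ are
\begin{align*}
\Delta^{IP}_{\alpha,\eps}&=\mathbf 1\Big\{\sum_{k\leq D_\eps}b_k^{-2}(y_k^2-\eps^2)>C_{\alpha,1}\,v^{IP}_\eps\Big\},
& v^{IP}_\eps&=\eps^2\Big(\sum_{k\leq D_\eps}b_k^{-4}\Big)^{1/2},\\
\Delta^{DP}_{\alpha,\eps}&=\mathbf 1\Big\{\sum_{k\leq D_\eps}(y_k^2-\eps^2)>C_{\alpha,2}\,v^{DP}_\eps\Big\},
& v^{DP}_\eps&=\eps^2\sqrt{D_\eps}.
\end{align*}
The value $1$ means rejection, and the $b_k$ used by the inverse test are assumed to be positive. Throughout, $C_{\alpha,1}$ and $C_{\alpha,2}$ are any positive constants for which the corresponding test has level $\alpha$:
\begin{equation}\label{eq:level}
\PP_0(\Delta_{\alpha,\eps}=1)\leq\alpha\qquad\text{for all }\eps\in(0,1).
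\end{equation}

\subsection{Maxisets of a testing procedure}

A rate is a family $r=(r_\eps)_{\eps\in(0,1)}$ of non negative numbers. We need no monotonicity assumption on the rates, on $D$ or on $b$.

\begin{definition}
The maxiset of $\Delta_\alpha=(\Delta_{\alpha,\eps})_{\eps\in(0,1)}$ for the rate $r$ is
\[
MS(\Delta_\alpha,r)=\big\{\theta\in\ltwo:\ \forall\eps\in(0,1),\ \|\theta\|^2\geq r_\eps^2\Rightarrow\PP_\theta(\Delta_{\alpha,\eps}=0)\leq\beta\big\}.
\]
In the direct testing problem, the separation from the null hypothesis is measured on $b.\theta=(b_k\theta_k)_k$. The maxiset for that problem, denoted by $\widetilde{MS}(\Delta_\alpha,r)$, is defined with $\|b.\theta\|$ in place of $\|\theta\|$.
\end{definition}

\cite{ACFM} use one symbol for the maxisets of both problems. We keep them apart, see Remark~\ref{rem:norm}.

\section{Maxiset performance of the two tests}\label{s:3}

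\subsection{The general characterization}

\begin{definition}
For $C>0$ and two rates $r$ and $\mu$, let
\begin{align*}
\F_{r,D}(C)&=\Big\{\theta\in\ltwo:\ \forall\eps\in(0,1),\ \|\theta\|^2\geq r_\eps^2\Rightarrow\sum_{k\leq D_\eps}\theta_k^2>Cv^{IP}_\eps\Big\},\\
\G_{\mu,D}(C)&=\Big\{\theta\in\ltwo:\ \forall\eps\in(0,1),\ \|\theta\|^2\geq\mu_\eps^2\Rightarrow\sum_{k\leq D_\eps}b_k^2\theta_k^2>Cv^{DP}_\eps\Big\}.
\end{align*}
\end{definition}

\begin{theorem}[Autin, Clausel, Freyermuth and Marteau]\label{th:1}
There are constants $0<C_{\min}\leq C_{\max}$ depending only on $(C_{\alpha,1},\beta)$, and $0<C'_{\min}\leq C'_{\max}$ depending only on $(C_{\alpha,2},\beta)$, such that for all rates $r$ and $\mu$:
\begin{enumerate}
\item $\F_{r,D}(C_{\max})\subset MS(\Delta^{IP}_\alpha,r)\subset\F_{r,D}(C_{\min})$,
\item $\G_{\mu,D}(C'_{\max})\subset MS(\Delta^{DP}_\alpha,\mu)\subset\G_{\mu,D}(C'_{\min})$.
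\end{enumerate}
Item 2 also holds for $\widetilde{MS}$ when $\|b.\theta\|$ replaces $\|\theta\|$ in the definition of $\G_{\mu,D}$.
\end{theorem}

\subsection{The robust version}

\begin{definition}
Write $\theta^{(-n)}=(\theta_k\mathbf 1_{\{k>n\}})_k$. A set is stable by decimation if, together with $\theta$, it contains $\theta^{(-n)}$ for all $n\geq0$. The robust maxisets $MS^{dec}$ and $\widetilde{MS}^{dec}$ are the largest subsets of $MS$ and $\widetilde{MS}$ that are stable by decimation.
\end{definition}

These largest subsets exist because a union of stable sets is stable.

\begin{definition}
For $C>0$ and two rates $r$ and $\mu$, let
\begin{align*}
\F^{dec}_{r,D}(C)&=\Big\{\theta\in\ltwo:\ \forall\eps\in(0,1),\ \sum_{k>D_\eps}\theta_k^2<r_\eps^2-Cv^{IP}_\eps\Big\},\\
\G^{dec}_{\mu,D}(C)&=\Big\{\theta\in\ltwo:\ \forall\eps\in(0,1),\ \sum_{k>D_\eps}b_k^2\theta_k^2<\mu_\eps^2-Cv^{DP}_\eps\Big\}.
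\end{align*}
We call $(r,D,C)$ $\F$-admissible when the first set is not empty, and $(\mu,D,C)$ $\G$-admissible when the second is not empty.
\end{definition}

\begin{theorem}[Autin, Clausel, Freyermuth and Marteau]\label{th:2}
With the constants of Theorem~\ref{th:1}:
\begin{enumerate}
\item for every $\F$-admissible $(r,D,C_{\max})$,
\[
\F^{dec}_{r,D}(C_{\max})\subset MS^{dec}(\Delta^{IP}_\alpha,r)\subset\F^{dec}_{\sqrt2r,D}(C_{\min}),
\]
\item for every $\G$-admissible $(\mu,D,C'_{\max})$,
\[
\G^{dec}_{\mu,D}(C'_{\max})\subset\widetilde{MS}^{dec}(\Delta^{DP}_\alpha,\mu)\subset\G^{dec}_{\sqrt2\mu,D}(C'_{\min}).
\]
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:norm}
Item 2 has to be read in the direct testing problem, as above, since its first inclusion can fail with $MS$ in place of $\widetilde{MS}$. Take a $\G$-admissible triple with all $D_\eps\geq1$. Whatever $b$ is, $\theta=(\mu_{1/2},0,0,\dots)$ lies in $\G^{dec}_{\mu,D}(C'_{\max})$. As $b_1\to0$, its Type-II error at $\eps=1/2$ tends to a limit at least equal to $1-\alpha>\beta$. So $\theta\notin MS(\Delta^{DP}_\alpha,\mu)$ for small $b_1$.
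\end{remark}

\section{Comparison with the original constants}\label{s:4}

We discuss the inverse test and write $c=C_{\alpha,1}$. Everything applies to the direct test with $c=C_{\alpha,2}$. Set
\begin{equation}\label{eq:h}
h(m)=\frac{(m-c)^2}{2+4m},\qquad m\geq0.
\end{equation}
Since $h'(m)=4(m-c)(m+c+1)/(2+4m)^2$, this function decreases from $c^2/2$ to $0$ on $[0,c]$, and then increases to infinity.

As in \cite{ACFM}, we take for $C_{\max}$ the solution of $h(m)=1/\beta$ in $(c,\infty)$. Note that $C_{\max}>1$. The mean-variance bound allows us to take for $C_{\min}$ any $C$ such that
\begin{equation}\label{eq:new}
0<C<c\qquad\text{and}\qquad h(C)>\frac{\beta}{1-\beta}.
\end{equation}
Such a $C$ exists when $c^2>2\beta/(1-\beta)$, hence for all $\beta<1/2$ as soon as $c\geq\sqrt2$. The exponential inequality used in the original proof leads instead to the condition
\begin{equation}\label{eq:old}
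c-C\geq\big(4+2\sqrt{2C}\big)\sqrt{-\log(1-\beta)}.
\end{equation}
Formula (20) of \cite{ACFM} is the largest solution of \eqref{eq:old}, once its outer exponent $1/2$ is corrected to $2$.

\begin{proposition}\label{prop:comp}
Every $C>0$ satisfying \eqref{eq:old} satisfies \eqref{eq:new}.
\end{proposition}

Condition \eqref{eq:old} has a positive solution only if $c>4\sqrt{-\log(1-\beta)}$, and this does not follow from \eqref{eq:level}. For instance, if $\alpha=\beta=0.4$, then $c=\sqrt5$ gives level $\alpha$ by Chebyshev's inequality, whereas $4\sqrt{-\log0.6}>2.8$. For thresholds so small that even \eqref{eq:new} has no solution, we take $C_{\min}=((1-2\beta)/10)^{10}$. This value is crude, but it is valid for every threshold of level $\alpha$.

\section{Conclusion}\label{s:5}

Since $\beta<1/2$, showing that a signal is missed only requires the acceptance probability to reach one half. Exponential tail bounds are not needed for this. On the whole range of the original proof, the mean and the variance of the test statistic suffice. The Gaussian distribution is used beyond its first four moments only when $c^2\leq2\beta/(1-\beta)$.

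\section{Proofs}\label{s:6}

\subsection{A technical result}

Let $\sigma_1,\dots,\sigma_n>0$ satisfy $\sum_k\sigma_k^4=1$. For $a\in\mathbb{R}^n$, put
\[
Z_a=\sum_{k=1}^n\big((a_k+\sigma_k\xi_k)^2-\sigma_k^2\big),\qquad m=\sum_{k=1}^na_k^2.
\]

\begin{proposition}\label{prop:key}
Let $\beta\in(0,1/2)$ and let $c>0$ satisfy $\PP(Z_0\leq c)>1/2$. With the constants of Section~\ref{s:4}, which depend only on $c$ and $\beta$,
\begin{align*}
(i)\quad& m>C_{\max}\ \Rightarrow\ \PP(Z_a\leq c)\leq\beta,\\
(ii)\quad& m\leq C_{\min}\ \Rightarrow\ \PP(Z_a\leq c)>\beta.
\end{align*}
\end{proposition}

\noindent\textbf{Proof:} \emph{Mean and variance.} We have $Z_a=m+Z_0+2L$ with $L=\sum_ka_k\sigma_k\xi_k$. The variables $Z_0$ and $L$ are centered and uncorrelated, $\EE Z_0^2=2$, and $\EE L^2\leq m$ because $\sigma_k\leq1$. So $Z_a$ has mean $m$ and variance at most $s=2+4m$.

If $W$ is centered with $\EE W^2\leq s$ and $t>0$, Markov's inequality gives Cantelli's bound
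\[
\PP(W\geq t)\leq\frac{\EE(tW+s)^2}{(t^2+s)^2}\leq\frac{1}{1+t^2/s}.
\]
Taking $W=\pm(Z_a-m)$ and $t=|m-c|$, we get
\[
\PP(Z_a\leq c)\leq\frac1{1+h(m)}\ \text{ if }m>c,\qquad
\PP(Z_a>c)\leq\frac1{1+h(m)}\ \text{ if }m<c.
\]
If $m>C_{\max}$, then $h(m)>1/\beta$, and the first bound proves (i). If $m\leq C_{\min}$ and $C_{\min}$ satisfies \eqref{eq:new}, then $1/(1+h(m))<1-\beta$, and the second bound proves (ii).

\medskip
\noindent\emph{Small thresholds.} It remains to prove (ii) with $C_{\min}=\gamma^{10}$, where $\gamma=(1-2\beta)/10$. Let $Z_0'$ be built like $Z_0$ from an independent copy $\xi'$ of $\xi$. The $2n$ variables $U_k=(\xi_k-\xi_k')/\sqrt2$ and $V_k=(\xi_k+\xi_k')/\sqrt2$ are independent and standard Gaussian. Given $(V_k)_k$, the difference $Z_0-Z_0'=2\sum_k\sigma_k^2U_kV_k$ is therefore centered Gaussian with variance $4\sum_k\sigma_k^4V_k^2$. Put
\[
\kappa=\EE|\xi_1|^{-1/2}\leq\frac1{\sqrt{2\pi}}\int_{-1}^1|x|^{-1/2}dx+\PP(|\xi_1|>1)<1.6+0.4=2.
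\]
Jensen's inequality for $x\mapsto x^{-1/4}$, with weights $\sigma_k^4$, gives
\[
\EE|Z_0-Z_0'|^{-1/2}=\kappa\,\EE\Big(4\sum_k\sigma_k^4V_k^2\Big)^{-1/4}\leq\kappa\sum_k\sigma_k^4\,\EE|2V_k|^{-1/2}\leq\kappa^2<4.
\]
By independence and Markov's inequality,
\[
\PP(c-\gamma^4<Z_0\leq c)\leq\PP\big(|Z_0-Z_0'|\leq\gamma^4\big)^{1/2}\leq2\gamma.
\]
If $m\leq\gamma^{10}$, then $\EE|Z_a-Z_0|\leq m+2\sqrt m\leq3\gamma^5$. Using Markov's inequality again,
\[
\PP(Z_a\leq c)\geq\PP(Z_0\leq c-\gamma^4)-\PP(Z_a-Z_0>\gamma^4)>\tfrac12-2\gamma-3\gamma=\beta.
\]
\fin

\subsection{Proof of Theorem~\ref{th:1}}

We treat both tests together, dropping superscripts and primes, with the notation
\[
(\eta_k,\tau_k,c,\rho)=
\begin{cases}
(\theta_k,\ \eps/b_k,\ C_{\alpha,1},\ r)&\text{for the inverse test},\\
(b_k\theta_k,\ \eps,\ C_{\alpha,2},\ \mu)&\text{for the direct test}.
\end{cases}
\]
In each case $v_\eps^2=\sum_{k\leq D_\eps}\tau_k^4$. If $D_\eps\geq1$, take $n=D_\eps$, $a_k=\eta_k/\sqrt{v_\eps}$ and $\sigma_k=\tau_k/\sqrt{v_\eps}$. By \eqref{eq:model}, the test accepts exactly when $Z_a\leq c$. By \eqref{eq:level}, $\PP(Z_0\leq c)\geq1-\alpha>1/2$. Proposition~\ref{prop:key} thus gives
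\begin{equation}\label{eq:chain}
\sum_{k\leq D_\eps}\eta_k^2>C_{\max}v_\eps
\ \Rightarrow\ \PP_\theta(\Delta_{\alpha,\eps}=0)\leq\beta
\ \Rightarrow\ \sum_{k\leq D_\eps}\eta_k^2>C_{\min}v_\eps.
\end{equation}
This also holds if $D_\eps=0$, since the three assertions are then false.

In each item of the theorem, the three sets are defined by imposing these three assertions for the same values of $\eps$. These are the values with $\|\theta\|\geq\rho_\eps$, or with $\|b.\theta\|\geq\rho_\eps$ in the version for $\widetilde{MS}$. The inclusions follow. \fin

\subsection{Proof of Theorem~\ref{th:2}}

We keep the same notation. In both items, the separation condition is $\|\eta\|^2\geq\rho_\eps^2$.

The set on the left is stable by decimation, since decimation cannot increase $\sum_{k>D_\eps}\eta_k^2$. If $\theta$ belongs to it and $\|\eta\|^2\geq\rho_\eps^2$, then
\[
\sum_{k\leq D_\eps}\eta_k^2\geq\rho_\eps^2-\sum_{k>D_\eps}\eta_k^2>C_{\max}v_\eps,
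\]
so $\PP_\theta(\Delta_{\alpha,\eps}=0)\leq\beta$ by \eqref{eq:chain}. This proves the first inclusion.

Now let $\theta$ belong to the robust maxiset, and fix $\eps\in(0,1)$. The sequence $\theta^{(-D_\eps)}$ vanishes on the coordinates used by $\Delta_{\alpha,\eps}$, so its Type-II error is $\PP_0(\Delta_{\alpha,\eps}=0)\geq1-\alpha>\beta$. As it belongs to the maxiset, it cannot satisfy the separation condition. Hence
\[
\sum_{k>D_\eps}\eta_k^2<\rho_\eps^2<2\rho_\eps^2-C_{\min}v_\eps,
\]
where the last step holds because admissibility gives $\rho_\eps^2>C_{\max}v_\eps\geq C_{\min}v_\eps$. This proves the second inclusion. \fin

\subsection{Proof of Proposition~\ref{prop:comp}}

Condition \eqref{eq:old} implies $C<c$. Since $-\log(1-\beta)\geq\beta$, it also implies $(c-C)^2\geq(16+8C)\beta$. By \eqref{eq:h} and $\beta<1/2$, we get $h(C)>2\beta>\beta/(1-\beta)$. \fin

\end{document}
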